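# Pathwise Gradient Descent: Accurate Gradients in Every Coordinate at Every Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent reuses its data, so its gradient estimates can drift away from the population gradients. The Stable Gradient Descent algorithm of Zhou, Chen and Banerjee keeps the error per coordinate at order $\sqrt{T/n}$ over $T$ iterations on $n$ samples. We introduce *Pathwise Gradient Descent* (PathGD), which uses each sample to correct the whole trajectory. For a convex and smooth population risk in dimension $d$, it estimates every coordinate of all $T$ gradients to within $\mathrm{polylog}(n,d,T)/\sqrt n$ with high probability. This is optimal up to logarithmic factors. The algorithm runs in polynomial time, needs only second moments of the partial derivatives, and allows individual losses that are neither convex nor smooth. We extend the analysis to nonconvex risks and to errors measured in an arbitrary norm.

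## 1 INTRODUCTION

Consider minimizing a population risk over a closed convex set $\mathcal W\subseteq\mathbb R^d$,

$$w^\star\in\operatorname*{argmin}_{w\in\mathcal W}\ F(w)\triangleq\mathbb E_{z\sim\mathcal P}[l(w,z)],\tag{1}$$

given $n$ independent samples from the unknown distribution $\mathcal P$. Projected gradient descent starts from $w_0\in\mathcal W$ and sets

$$w_{t+1}=\Pi(w_t-\eta_t\tilde g_t),\qquad t=0,\dots,T-1,\tag{2}$$

where $\Pi$ is the Euclidean projection onto $\mathcal W$ and $\tilde g_t$ estimates $g(w_t)=\nabla F(w_t)$. Suppose the partial derivatives of $l$ are bounded by $G$. With $n$ new samples at each iteration, all coordinates of all the estimates would be accurate to order $G\sqrt{\ln(dT/\delta)/n}$ with probability $1-\delta$. With one dataset, $w_t$ depends on the samples, and this argument fails.

Zhou, Chen and Banerjee [2018] control the dependence with differential privacy. Their central result (their Theorem 1) says that Stable Gradient Descent (StGD) can run for $T=\sigma^2n/(4G^2)$ iterations with Euclidean error $\tilde O(\sigma\sqrt d)$, which comes from an error of $\tilde O(\sigma)$ in each coordinate. The error per coordinate is thus $\tilde O(G\sqrt{T/n})$. Their excess risk bounds are derived from this theorem.

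We remove the factor $\sqrt T$ without introducing a power of $d$. If $F$ is convex and $\beta$-smooth and $\eta_t=\eta\le2/\beta$, PathGD produces estimates that satisfy (2) exactly and, with probability $1-\delta$,

$$\max_{t<T}\ \max_{i\le d}\ |\tilde g_{t,i}-g_i(w_t)|=O\!\left(G\,\frac{\ln^2(2ndT/\delta)}{\sqrt n}\right).\tag{3}$$

Accuracy $\sigma$ is therefore maintained as long as $\ln(2ndT/\delta)\le c\,(\sigma^2n/G^2)^{1/4}$, so both $T$ and $d$ may be exponential in a power of $n$. A Euclidean guarantee cannot give (3). Even at the ideal rate $G\sqrt{d/n}$, it says nothing about a single coordinate once $d\ge n$.

The idea is to treat the trajectory as one unknown in $\mathbb R^{dT}$. After a change of variables, the list of all $dT$ estimation errors is a monotone function of this unknown, and one sample gives an unbiased estimate of the entire list. Monotonicity does not refer to a norm. We can therefore make the list small using $\ell_1/\ell_\infty$ geometry, although the dynamics (2) are Euclidean.

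Section 2 reviews earlier work. Section 3 gives the algorithm and its guarantees, Section 4 treats nonconvex risks and general norms, and Section 5 discusses limitations. Complete proofs follow the references.

## 2 RELATED WORK

**Adaptive data analysis:** StGD is built on the reusable holdout of Dwork et al. [2015]. Bassily et al. [2016] answer $k$ adaptive statistical queries with a sample size growing like $\sqrt k$, which applies here with $k=dT$. The optimal dependence on accuracy has received further study (Gribelyuk et al. [2026]), but general mechanisms cannot avoid the factor $\sqrt k$ (Steinke and Ullman [2015]). For smooth $F$, one can instead round the iterates to a grid and take a union bound, as in Gao et al. [2025]. Table 1 compares these approaches. Zrnic and Hardt [2019] also restrict the analyst, modeling it as a dynamical system.

Table 1: Samples sufficient for accuracy $\sigma$ in all coordinates of $T$ gradients, up to logarithmic factors.

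| Method | Samples | Assumption on $F$ |
|---|---|---|
| StGD, or sample splitting | $T\,G^2/\sigma^2$ | none |
| Bassily et al. [2016] | $\sqrt{dT}\,G^2/\sigma^2$ | none |
| Rounding to a grid | $d\,G^2/\sigma^2$ | smooth |
| PathGD, with $\eta\le 2/\beta$ | $G^2/\sigma^2$ | convex, $\beta$-smooth |

**Accurate gradients and SGD:** The closest formulation is that of Livni [2024], who asks how many samples are needed to supply gradient descent with estimates accurate in Euclidean norm. He proves a lower bound of $\tilde\Omega(\epsilon^{-2.5})$ for Lipschitz convex losses. It applies to mechanisms that generalize post hoc and inspect the losses only at the iterates. PathGD also evaluates gradients along trial trajectories, so it lies outside that model. For the excess risk of a single output, strong high-probability bounds are known for SGD (Harvey et al. [2019]), with heavy tails (Das et al. [2024], Liu [2026]) and with sparsity (Agarwal et al. [2012]). Those methods do not produce accurate gradients along their trajectories.

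**Techniques:** Writing an evolution equation as one monotone equation on a space of paths is classical (Lions [1969]). Solving for all iterates together is also the basis of parallel-in-time optimization (Araújo et al. [2026]). Our outer loop adapts recursive regularization (Allen-Zhu [2018], Foster et al. [2019], Chen and Luo [2024]), with distance penalties in place of quadratics. The inner loop is a stochastic mirror method (Juditsky et al. [2011]) with multiplicative weights (Kivinen and Warmuth [1997]) and the quadratic factor of Catoni [2012]. It takes many data-free steps per sample, in the spirit of gradient sliding (Lan [2016]). Section 4 uses the value functions of Rakhlin et al. [2012] and the connection between martingale tails and regret developed by Rakhlin and Sridharan [2017].

Our contribution is to combine these tools into a guarantee for all $T$ gradients, coordinatewise or in any prescribed norm, with an overhead that is polylogarithmic in both $T$ and $d$.

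## 3 PATHWISE GRADIENT DESCENT

### 3.1 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm and assume $g(w)=\mathbb E[\nabla l(w,z)]$ on $\mathcal W$. The point $w_0$, the horizon $T$, the confidence $\delta\in(0,1)$ and the positive step sizes $\eta_t\in[\eta_{\min},\eta_{\max}]$ are fixed in advance. A *run* is a sequence $\tilde g_0,\dots,\tilde g_{T-1}$ together with the iterates (2). The constants in the following assumptions are known to the algorithm.

**1. Second moments:** There are $G_1,\dots,G_d>0$ such that $\mathbb E[(\nabla_i l(w,z))^2]\le G_i^2$ for all $w\in\mathcal W$ and all $i$.

**2. Expansion:** For $1\le t<T$, the map $w\mapsto w-\eta_tg(w)$ is $\Lambda_t$-Lipschitz on $\mathcal W$, where $\Lambda_t\ge1$. We set $S=\sum_{t=1}^{T-1}\ln\Lambda_t$.

Assumption 1 is weaker than the bound $|\nabla_il|\le G$ used for StGD. For Assumption 2, suppose that $F$ has a $\beta$-Lipschitz gradient on an open convex set containing $\mathcal W$, and that $F+\frac\rho2\|\cdot\|^2$ is convex there, with $\rho\ge0$. Then we may take

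$$\Lambda_t=\max\{1+\eta_t\rho,\ \eta_t\beta-1\}.$$

Indeed, for twice differentiable $F$ this bounds the operator norm of $I-\eta_t\nabla^2F$, and the general case follows by mollification. In particular, **$S=0$ when $F$ is convex and $\beta$-smooth and all $\eta_t\le2/\beta$.**

**Norms.** Errors are measured in a norm $\mathcal N$ on $\mathbb R^d$ with $\mathcal N(g(w))\le1$ on $\mathcal W$. Fix $c_1,c_2>0$ with $c_1\|v\|\le\mathcal N(v)\le c_2\|v\|$, and let $\chi=c_2/c_1$. Unless stated otherwise,

$$\mathcal N(v)=\max_i|v_i|/G_i,\qquad \chi=\sqrt d\,\max_iG_i/\min_iG_i.\tag{4}$$

Let $\mathcal N^\circ$ be the dual norm. On $(\mathbb R^d)^T$ we use the dual pair

$$\|v\|_{\max}=\max_t\mathcal N(v_t),\qquad\|x\|_{\rm sum}=\sum_t\mathcal N^\circ(x_t),$$

and write $B(u,r)=\{x:\|x-u\|_{\rm sum}\le r\}$. Under (4), $B(0,1)$ is the convex hull of the set $\mathcal E$ of the $2dT$ vectors $\pm e_{t,i}/G_i$, where $e_{t,i}$ are the standard basis vectors.

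**Paths.** Let $P_0=1$ and $P_t=\Lambda_1\cdots\Lambda_t$. For $x=(x_0,\dots,x_{T-1})\in(\mathbb R^d)^T$, define

$$y_0=w_0,\qquad y_{t+1}=w_0+\frac{P_t^2}{\eta_t}x_t,\qquad w_t(x)=\Pi y_t,\qquad\tilde g_t(x)=\frac{w_t(x)-y_{t+1}}{\eta_t}.\tag{5}$$

These sequences satisfy (2), so every $x$ encodes a run, which can be computed without data. The errors of this run form the vector $A(x)$ with blocks

$$A_t(x)=g(w_t(x))-\tilde g_t(x).\tag{6}$$

Our task is to find $x$ for which $\|A(x)\|_{\max}$ is small.

### 3.2 PATHGD ALGORITHM

PathGD works in $J$ stages with shrinking radii. Set

$$Q=2\Big(\chi Te^{S}\frac{\eta_{\max}}{\eta_{\min}}\Big)^2,\qquad J=\lceil\log_2(nQ)\rceil,\qquad r_j=2^{-j}\Big(\frac{T\eta_{\max}}{c_1}\Big)^2.\tag{7}$$

Given centers $u_0,\dots,u_j$ and a tolerance $\gamma>0$, stage $j$ uses the convex penalty

$$h_j=8\gamma\sum_{i=0}^jD_i,\qquad D_i(x)=\max\{\|x-u_i\|_{\rm sum}-r_i,\,0\}.\tag{8}$$

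For the norm (4), the remaining parameters are

$$\ell=\ln\frac{6JdT}{\delta},\qquad\gamma=10\sqrt{\frac{J\ell}{n}},\qquad\varepsilon=121\,J^{3/2}\sqrt{\frac\ell n},$$

$$M=\lceil13Q^2n\rceil,\qquad q=\frac{n}{2JM},\qquad\theta=\sqrt{\frac{3\ell q}{4M}}.$$

Let $\varphi(s)=1+s+s^2/2$, which is positive for all real $s$.

---

**Algorithm 1** Pathwise Gradient Descent (PathGD)

1. **Input:** $n$ samples, loss $l$, initial point $w_0$, step sizes $\eta_t$.
2. If $\varepsilon\ge1$, return the zero run, in which every $\tilde g_t=0$.
3. Set $u_0=0$.
4. **for** $j=0,\dots,J-1$: set $u_{j+1}=\mathbf{PC}(u_j,2r_j,h_j)$.
5. **Return** the run encoded by $u_J$. If the samples run out earlier, return the zero run.

---

**Algorithm 2** Path Correction, $\mathbf{PC}(u,R,h)$

1. Let $p_1$ be uniform on $\mathcal E$.
2. **for** $k=1,\dots,M$:
   - Set $x^k=u+R\sum_{a\in\mathcal E}p_k(a)\,a$ and compute $v^k\in\partial h(x^k)$.
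   - With probability $q$, take the next unused sample $z$ and set $b^k_t=\nabla l(w_t(x^k),z)/q$ for all $t<T$. Otherwise set $b^k=0$.
   - Set $\xi^k=b^k-\tilde g(x^k)+v^k$.
   - Set $p_{k+1}(a)\propto p_k(a)\,\varphi(-\theta\langle a,\xi^k\rangle)$.
3. **Return** $\frac1M\sum_kx^k$.

---

Each sample is used at all $T$ points of a trial path that does not depend on it. PathGD thus makes at most $nT$ gradient evaluations, as many as full-batch gradient descent. Each of the $JM$ inner rounds also takes $T$ projections and $O(JdT)$ arithmetic operations. For $S=0$, a constant step size and equal $G_i$, the total cost is polynomial in $n$, $d$ and $T$.

### 3.3 CONVERGENCE ANALYSIS

We begin with the structure of the error map. Lemmas 1 and 2 hold for every norm $\mathcal N$ as in Section 3.1.

**Lemma 1.** *Under Assumption 2:*

*(a) $\langle A(x)-A(x'),x-x'\rangle\ge0$ for all $x,x'$.*

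*(b) $A$ has a zero in $B(0,r_0)$.*

*(c) Both $A$ and $\tilde g$ are $(Q/r_0)$-Lipschitz from $\|\cdot\|_{\rm sum}$ to $\|\cdot\|_{\max}$, and $\tilde g(0)=0$.*

Call stage $j$ *successful* if

$$\langle A(x),u_{j+1}-x\rangle+h_j(u_{j+1})-h_j(x)\le2\gamma r_j\qquad\text{for all }x\in B(u_j,2r_j).\tag{9}$$

One such inequality gives little control of $A(u_{j+1})$, because the Lipschitz constant of $A$ is large. A sequence of them at shrinking radii is enough.

**Lemma 2.** *Under Assumption 2, if $u_0=0$ and stages $0,\dots,J-1$ are successful, then $\|A(u_J)\|_{\max}\le12J\gamma+1/n$.*

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, $\varepsilon<1$, and the supply of samples is unlimited. Conditionally on the earlier stages, each stage of PathGD is successful with probability at least $1-\delta/(2J)$.*

Together these lemmas give the main result.

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$ the run returned by PathGD satisfies*

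$$|\tilde g_{t,i}-g_i(w_t)|\le\varepsilon G_i=121\,G_i\,J^{3/2}\sqrt{\frac{\ln(6JdT/\delta)}{n}}\qquad\text{for all }t<T,\ i\le d.\tag{10}$$

*If $F$ is convex and $\beta$-smooth, $\eta_t=\eta\le2/\beta$ and all $G_i=G$, then $J=\lceil\log_2(2ndT^2)\rceil$.*

In the convex case, (10) exceeds the bound for $nT$ independent samples by essentially the factor $J^{3/2}$. The rate $G/\sqrt n$ cannot be improved, because for a linear loss with $T=d=1$ the task is to estimate a mean. Since (10) holds for all $t$ simultaneously, it remains valid at any data-dependent stopping time.

Coordinatewise accuracy also lets us replace the dimension in the excess risk bound by a measure of sparsity.

**Theorem 2.** *Let $F$ be $\beta$-smooth and $\alpha$-strongly convex, let Assumption 1 hold with $G_i=G$, and let $\eta_t=\eta\le1/\beta$. Suppose $\|w-w^\star\|_1\le\sqrt{d_\star}\,\|w-w^\star\|$ on $\mathcal W$. Let $\hat w_n$ be the average of $w_1,\dots,w_T$ with weights proportional to $(1-\alpha\eta)^{T-t}$. On the event (10),*

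$$F(\hat w_n)-F(w^\star)\le\frac{(1-\alpha\eta)^T}{\eta}\|w_0-w^\star\|^2+\frac{2d_\star G^2\varepsilon^2}{\alpha}.\tag{11}$$

One can always take $d_\star=d$, which gives the order $\tilde O(d/n)$ of Theorem 3 of Zhou et al. [2018]. If $w^\star$ has $s$ nonzero entries and $\mathcal W=\{w:\|w\|_1\le\|w^\star\|_1\}$, at least half of $\|w-w^\star\|_1$ lies on the support of $w^\star$. Then $d_\star=4s$ is valid, and the statistical term is $\tilde O(sG^2/(\alpha n))$. Other algorithms attain rates of this kind (Section 2). Here the rate comes from the Euclidean recursion (2), with every gradient accurate.

## 4 EXTENSIONS

**Mini-batch PathGD.** For nonconvex risks or long steps, $S$ can be large. It is then better to split the iterations into blocks and give each block its own batch. We now allow $\Lambda_t=\infty$, so that Assumption 2 imposes no restriction. Define

$$\lambda=\ln\Big(2nT\chi\frac{\eta_{\max}}{\eta_{\min}}\Big),\qquad\bar S=\sum_{t=1}^{T-1}\min\{\ln\Lambda_t,\lambda\}.$$

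---

**Algorithm 3** Mini-batch PathGD

1. Partition $\{0,\dots,T-1\}$ greedily into $K$ blocks. A block starting at $t_0$ ends at the last $t$ with $\sum_{t_0<s\le t}\ln\Lambda_s\le\lambda$.
2. If $n<K$, return the zero run.
3. Run PathGD on the blocks in order. Each call uses $\lfloor n/K\rfloor$ new samples and confidence $\delta/K$, and starts where the previous call ended.

---

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, mini-batch PathGD satisfies*

$$|\tilde g_{t,i}-g_i(w_t)|\le4000\,G_i\,\lambda\sqrt{\frac{(\lambda+\bar S)\ln(48\lambda dT^2/\delta)}{n}}\qquad\text{for all }t<T,\ i\le d.\tag{12}$$

Since $\lambda+\bar S\le\lambda T$, this recovers the StGD rate $\tilde O(G\sqrt{T/n})$ for arbitrary $F$, now under second moments alone. If $F$ is $\beta$-smooth with curvature at least $-\rho$ and $\eta_t=\eta\le2/\beta$, the error is $\tilde O(G\sqrt{(1+\rho\eta T)/n})$. Up to logarithms, the sample cost then depends on $T$ only through the accumulated negative curvature $\rho\eta T$.

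**Arbitrary norms.** The choice (4) was used only in the inner loop. With a different inner loop, any martingale concentration inequality for one average yields a guarantee for the whole run.

**Theorem 4.** *Let $\mathcal N$ be any norm on $\mathbb R^d$, and suppose all gradients $\nabla l(w,z)$ lie in a known subset $\mathcal G$ of its unit ball. Let Assumption 2 hold, define $J$ by (7), and suppose $m=\lfloor n/J\rfloor\ge1$. Put $\delta'=\delta/(2nT)$. Let $\tau\ge0$ be such that every $\mathcal G$-valued sequence $X_1,\dots,X_m$ adapted to any filtration $(\mathcal F_k)$ satisfies*

$$P\Big\{\mathcal N\Big(\frac1m\sum_{k=1}^m\big(X_k-\mathbb E[X_k\mid\mathcal F_{k-1}]\big)\Big)>\tau\Big\}\le\delta'.\tag{13}$$

*There is an algorithm using at most $n$ samples and $nT$ gradient evaluations whose run satisfies, with probability at least $1-\delta$,*

$$\max_{t<T}\mathcal N(\tilde g_t-g(w_t))\le13J\Big(2\tau+6\sqrt{\frac{\ln(1/\delta')}{m}}\Big).\tag{14}$$

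For example, let $w$ be a $p\times p$ matrix and let the gradients have spectral norm at most 1. The matrix Azuma inequality (Tropp [2012], Theorem 7.1, applied to the symmetric dilation) bounds the probability in (13) by $2p\exp(-m\tau^2/32)$. For convex $\beta$-smooth $F$ and $\eta\le2/\beta$, all $T$ gradients are then accurate in spectral norm to $\mathrm{polylog}(n,p,T,1/\delta)/\sqrt n$.

## 5 CONCLUSION

For a convex and smooth population risk, one dataset can supply gradient descent with estimates that are nearly as accurate, coordinate by coordinate, as those from a new dataset at every iteration.

The exponential gain in the number of iterations requires small total expansion. For arbitrary $F$ we only match the StGD rate up to logarithms. PathGD needs the step sizes in advance, evaluates gradients away from its final path, and makes no privacy claim. Its running time is a polynomial of high degree, and we give no running time bound for Theorem 4. Finding a practical implementation remains open.

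## SUPPLEMENTARY MATERIAL

### A PROOF OF LEMMA 1

Let $\Phi_t(y)=\Pi y-\eta_tg(\Pi y)$. Since $\Pi$ is nonexpansive, $\Phi_t$ is $\Lambda_t$-Lipschitz on $\mathbb R^d$ for $t\ge1$. By (5) and (6),

$$A_t(x)=\frac{y_{t+1}-\Phi_t(y_t)}{\eta_t}.$$

For two points $x,x'$, put $\Delta_t=y_t-y'_t$ and $E_t=\Phi_t(y_t)-\Phi_t(y'_t)$. Then $\Delta_0=E_0=0$, and $\|E_t\|\le\Lambda_t\|\Delta_t\|$ for $t\ge1$.

(a) We have $x_t-x'_t=\eta_tP_t^{-2}\Delta_{t+1}$. Using $\langle a-b,a\rangle\ge\frac12(\|a\|^2-\|b\|^2)$,

$$
\begin{aligned}
\langle A(x)-A(x'),x-x'\rangle&=\sum_{t=0}^{T-1}\frac{\langle\Delta_{t+1}-E_t,\Delta_{t+1}\rangle}{P_t^2}\\
&\ge\sum_{t=0}^{T-1}\frac{\|\Delta_{t+1}\|^2}{2P_t^2}-\sum_{t=1}^{T-1}\frac{\|\Delta_t\|^2}{2P_{t-1}^2}=\frac{\|\Delta_T\|^2}{2P_{T-1}^2}\ge0.
\end{aligned}
$$

(b) Choose $x$ so that $y_{t+1}=\Phi_t(y_t)$ for all $t$. Then $A(x)=0$. Since $w_0\in\mathcal W$ and $\|g\|\le1/c_1$,

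$$\|y_{t+1}-w_0\|\le\|y_t-w_0\|+\eta_{\max}/c_1.$$

Hence $\|x_t\|\le T\eta_{\max}^2/c_1$. Duality gives $\|\cdot\|/c_2\le\mathcal N^\circ\le\|\cdot\|/c_1$, so $\|x\|_{\rm sum}\le T^2\eta_{\max}^2/c_1^2=r_0$.

(c) Each of $\|\Delta_{t+1}\|$, $\|\Delta_t\|$ and $\|E_t\|$ is at most $e^{2S}c_2\|x-x'\|_{\rm sum}/\eta_{\min}$. For $E_t$, this uses $\Lambda_tP_{t-1}^2\le P_t^2\le e^{2S}$. Therefore $\mathcal N(A_t(x)-A_t(x'))$ and $\mathcal N(\tilde g_t(x)-\tilde g_t(x'))$ are both at most

$$\frac{2e^{2S}c_2^2}{\eta_{\min}^2}\|x-x'\|_{\rm sum}=\frac Q{r_0}\|x-x'\|_{\rm sum}.$$

Finally, $x=0$ gives $y_t=w_0$ for all $t$, so $\tilde g(0)=0$. ∎

### B PROOF OF LEMMA 2

Put $f_j=h_j-4\gamma D_j$, which is convex. We show by induction that for $j=0,\dots,J$ there is a point

$$\bar x_j\in B(u_j,r_j)\quad\text{with}\quad-A(\bar x_j)\in\partial f_j(\bar x_j).\tag{15}$$

For $j=0$, take the zero from Lemma 1(b). It minimizes $f_0=4\gamma D_0$. Now assume (15) for some $j<J$.

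*Step 1: the next center stays close.* By (15),

$$\langle A(\bar x_j),u_{j+1}-\bar x_j\rangle+f_j(u_{j+1})-f_j(\bar x_j)\ge0.$$

Subtract this from (9) at $x=\bar x_j$. Since $D_j(\bar x_j)=0$, we get $4\gamma D_j(u_{j+1})\le2\gamma r_j$. Thus $\|u_{j+1}-u_j\|_{\rm sum}\le3r_j/2$, and

$$B'\triangleq B(u_{j+1},r_{j+1})\subseteq B(u_j,2r_j).$$

*Step 2: a solution on the smaller ball.* The map

$$x\mapsto\operatorname*{argmin}_{x'\in B'}\Big\{\langle A(x),x'\rangle+h_j(x')+\tfrac12\|x'-x\|^2\Big\}$$

is continuous on $B'$, so it has a fixed point $\bar x$ by Brouwer's theorem. The optimality condition gives $A(\bar x)+v+\nu=0$, where $v\in\partial h_j(\bar x)$ and $\nu$ lies in the normal cone of $B'$ at $\bar x$. Since $\bar x$ maximizes $\langle\nu,\cdot\rangle$ over $B'$,

$$
\begin{aligned}
r_{j+1}\|\nu\|_{\max}&=\langle\nu,\bar x-u_{j+1}\rangle=\langle A(\bar x)+v,u_{j+1}-\bar x\rangle\\
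&\le\langle A(\bar x),u_{j+1}-\bar x\rangle+h_j(u_{j+1})-h_j(\bar x)\le2\gamma r_j.
\end{aligned}
$$

The last inequality is (9), which applies by Step 1. Hence $\|\nu\|_{\max}\le4\gamma$.

*Step 3: the penalty replaces the constraint.* For every $x$,

$$\langle\nu,x-\bar x\rangle\le\|\nu\|_{\max}\big(\|x-u_{j+1}\|_{\rm sum}-r_{j+1}\big)\le4\gamma D_{j+1}(x).$$

As $D_{j+1}(\bar x)=0$, this says that $\nu\in\partial(4\gamma D_{j+1})(\bar x)$. Since $f_{j+1}=h_j+4\gamma D_{j+1}$, the point $\bar x_{j+1}=\bar x$ satisfies (15). This completes the induction.

The function $f_J$ is $(8J+4)\gamma$-Lipschitz in $\|\cdot\|_{\rm sum}$, so $\|A(\bar x_J)\|_{\max}\le12J\gamma$. By Lemma 1(c), $\|A(u_J)-A(\bar x_J)\|_{\max}\le Q2^{-J}\le1/n$. ∎

### C PROOF OF LEMMA 3

Fix stage $j$, and let $\mathbb E_k$ denote expectation given everything before the coin toss of round $k$. An unused sample is independent of $x^k$, so

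$$\mu^k\triangleq\mathbb E_k\xi^k=A(x^k)+v^k.$$

*Second moments.* Each stage $i$ keeps its trial points and its output in $B(u_i,2r_i)$, whether or not it is successful. Hence $\|x^k\|_{\rm sum}\le4r_0$, and Lemma 1(c) gives $\|\tilde g(x^k)\|_{\max}\le4Q$. Also $\|v^k\|_{\max}\le8J\gamma<\varepsilon<1$. By Assumption 1 and $1/q\ge26Q^2$, every $a\in\mathcal E$ satisfies

$$\mathbb E_k\langle a,\xi^k\rangle^2\le\frac2q+2(5Q)^2\le\frac4q\triangleq V.$$

*Two supermartingale bounds.* Let $\bar a_k=\sum_ap_k(a)\,a$ and $Z_k=\sum_ap_k(a)\varphi(-\theta\langle a,\xi^k\rangle)$. From $1+s\le e^s$,

$$\mathbb E_kZ_k\le e^{-\theta\langle\bar a_k,\mu^k\rangle+\theta^2V/2},\qquad\mathbb E_k\varphi(\theta\langle a,\xi^k\rangle)\le e^{\theta\langle a,\mu^k\rangle+\theta^2V/2}.$$

Dividing each positive variable by its bound and multiplying over $k$ gives a supermartingale with mean at most 1. Apply Markov's inequality to these $2dT+1$ products. Except with probability $(2dT+1)e^{-\ell}\le\delta/(2J)$, we have

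$$\sum_k\ln Z_k\le-\theta\sum_k\langle\bar a_k,\mu^k\rangle+\frac{M\theta^2V}2+\ell\tag{16}$$

and, for all $a\in\mathcal E$,

$$\sum_k\ln\varphi(\theta\langle a,\xi^k\rangle)\le\theta\sum_k\langle a,\mu^k\rangle+\frac{M\theta^2V}2+\ell.\tag{17}$$

*Regret.* Since $\varphi(s)\varphi(-s)=1+s^4/4\ge1$, the update rule gives

$$\ell\ge\ln(2dT)\ge\ln\frac{p_{M+1}(a)}{p_1(a)}\ge-\sum_k\ln\varphi(\theta\langle a,\xi^k\rangle)-\sum_k\ln Z_k.$$

Substitute (16) and (17), and use $\theta=\sqrt{3\ell/(VM)}$ and $V/M=8J/n$. For all $a\in\mathcal E$,

$$\frac1M\sum_k\langle\mu^k,\bar a_k-a\rangle\le\theta V+\frac{3\ell}{\theta M}=\sqrt{\frac{96J\ell}{n}}\le\gamma.$$

By linearity, this extends to all $a\in B(0,1)$. Multiplying by $2r_j$ yields

$$\frac1M\sum_k\langle A(x^k)+v^k,x^k-x\rangle\le2\gamma r_j\qquad\text{for all }x\in B(u_j,2r_j).\tag{18}$$

By Lemma 1(a) and convexity of $h_j$, the $k$th summand is at least $\langle A(x),x^k-x\rangle+h_j(x^k)-h_j(x)$. Jensen's inequality for the average $u_{j+1}$ now gives (9). ∎

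### D PROOF OF THEOREM 1

If $\varepsilon\ge1$, the zero run satisfies (10), because $|g_i(w)|\le G_i$.

Otherwise, extend the dataset to an infinite independent sequence. By Lemma 3, all stages are successful with probability at least $1-\delta/2$. Lemma 2 then gives

$$\|A(u_J)\|_{\max}\le120J^{3/2}\sqrt{\ell/n}+1/n\le\varepsilon,$$

which is (10). The number of samples requested is binomial with mean $JMq=n/2$. By the Chernoff bound, it exceeds $n$ with probability at most $e^{-n/6}$. This is at most $\delta/2$, since $\varepsilon<1$ implies $n>121^2\ell$. Outside this event, PathGD agrees with its version on the infinite sequence.

In the convex case of the statement, $S=0$ and $\chi=\sqrt d$, so $Q=2dT^2$. ∎

### E PROOF OF THEOREM 2

Write $d_t=\|w_t-w^\star\|^2$ and $F_t=F(w_t)-F(w^\star)$. Smoothness, $\eta\le1/\beta$ and strong convexity give

$$F_{t+1}\le\langle g(w_t),w_{t+1}-w^\star\rangle-\frac\alpha2d_t+\frac{\|w_{t+1}-w_t\|^2}{2\eta}.$$

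The optimality condition for the projection in (2) gives

$$\langle\tilde g_t,w_{t+1}-w^\star\rangle\le\frac{d_t-d_{t+1}-\|w_{t+1}-w_t\|^2}{2\eta}.$$

On the event (10), Hölder's inequality and $\frac\alpha2d_{t+1}\le F_{t+1}$ give

$$\langle g(w_t)-\tilde g_t,w_{t+1}-w^\star\rangle\le\varepsilon G\sqrt{d_\star d_{t+1}}\le\frac{F_{t+1}}2+\frac{d_\star G^2\varepsilon^2}{\alpha}.$$

Combining the three inequalities,

$$F_{t+1}\le\frac{(1-\alpha\eta)d_t-d_{t+1}}\eta+\frac{2d_\star G^2\varepsilon^2}\alpha.$$

Multiply by $(1-\alpha\eta)^{T-1-t}$ and sum over $t<T$. The distance terms telescope, and the weights sum to at least 1. Jensen's inequality gives (11). ∎

### F PROOF OF THEOREM 3

If consecutive blocks start at $t_0$ and $t_1$, then $\sum_{t_0<s\le t_1}\ln\Lambda_s>\lambda$. It follows that $\sum_{t_0<s\le t_1}\min\{\ln\Lambda_s,\lambda\}\ge\lambda$. These index ranges are disjoint, so $K\le1+\bar S/\lambda$. Also $K\le T$.

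If $n<K$, the right side of (12) exceeds $G_i$, and the zero run suffices. Otherwise each block has at least $n/(2K)$ samples.

Condition on the earlier blocks, which fixes the starting point of the current one. Assumption 2 does not involve the first step of a block, so it holds on the block with $S\le\lambda$. The parameters of this call satisfy $nQ\le e^{4\lambda}$, hence $J\le8\lambda$ and $\ell\le\ell'\triangleq\ln(48\lambda dT^2/\delta)$. By Theorem 1, except with probability $\delta/K$, every error in coordinate $i$ on this block is at most

$$121\,G_i(8\lambda)^{3/2}\sqrt{2K\ell'/n}\le4000\,G_i\,\lambda\sqrt{(\lambda+\bar S)\ell'/n}.$$

A union bound over the blocks finishes the proof. ∎

### G PROOF OF THEOREM 4

Use the radii (7) and penalties (8), with $u_0=0$ and $\gamma=2\tau+6\sqrt{\ln(1/\delta')/m}$. We construct an inner loop that uses $m$ samples and is successful except with conditional probability $(T+1)\delta'$. Since $J(T+1)\delta'\le\delta$ and $1/n\le\gamma$, Lemma 2 then gives (14).

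*Value functions.* Let $\mathcal G'\subseteq\mathcal G$ be a finite $1/m$-net of $\mathcal G$ in the norm $\mathcal N$, and put $\mathcal H=(\mathcal G')^T$. For $\zeta\in(\mathbb R^d)^T$, define

$$V_m(\zeta)=\|\zeta\|_{\max},\qquad V_{k-1}(\zeta)=\max_\pi\ \mathbb E_{b\sim\pi}V_k(\zeta-b+\bar b_\pi),$$

where $\pi$ ranges over distributions on $\mathcal H$ and $\bar b_\pi$ is the mean of $\pi$. By induction, each $V_k$ is convex and 1-Lipschitz in $\|\cdot\|_{\max}$. Its subgradients therefore lie in $B(0,1)$.

Following the maximizing distributions from $\zeta=0$ produces an $\mathcal H$-valued process $Y_1,\dots,Y_m$ with

$$V_0(0)=\mathbb E\Big\|\sum_k\big(Y_k-\mathbb E[Y_k\mid Y_1,\dots,Y_{k-1}]\big)\Big\|_{\max}.$$

The norm is at most $2m$. Applying (13) to each of the $T$ blocks gives

$$V_0(0)\le m(\tau+2T\delta')\le m\tau+1.\tag{19}$$

*One step.* Fix stage $j$. For $a\in B(0,1)$, put $x(a)=u_j+2r_ja$ and $\mathcal M(a)=-\tilde g(x(a))+\partial h_j(x(a))$. We claim that for every $k$ and $\zeta$ there are $a\in B(0,1)$ and $\psi\in\mathcal M(a)$ with

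$$V_k(\zeta-\psi-b)+\langle\psi+b,a\rangle\le V_{k-1}(\zeta)\qquad\text{for all }b\in\mathcal H.\tag{20}$$

Consider triples $(a,\psi,\pi)$, with $\psi$ in a compact convex set containing every $\mathcal M(a)$. Map such a triple to the product of three sets:

- $\sum_b\pi(b)\,\partial V_k(\zeta-\psi-b)$;
- $\mathcal M(a)$;
- the distributions supported on those $b$ that maximize the left side of (20).

This correspondence maps a compact convex set into itself, has nonempty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point. At that point, $a=\sum_b\pi(b)a_b$ with $a_b\in\partial V_k(\zeta-\psi-b)$. Convexity gives

$$V_k(\zeta-b+\bar b_\pi)\ge V_k(\zeta-\psi-b)+\langle\psi+\bar b_\pi,a_b\rangle.$$

Averaging over $b\sim\pi$ yields

$$V_{k-1}(\zeta)\ge\mathbb E_{b\sim\pi}\big[V_k(\zeta-\psi-b)+\langle\psi+b,a\rangle\big].$$

Since $\pi$ is supported on maximizers, (20) follows.

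*The inner loop.* Start with $\zeta_0=0$. In round $k$, choose $(a_k,\psi_k)$ satisfying (20) at $\zeta_{k-1}$, and set $x^k=x(a_k)$. Take a new sample $z$, compute $b_k=(\nabla l(w_t(x^k),z))_{t<T}$, and round it to $b'_k\in\mathcal H$ with $\|b_k-b'_k\|_{\max}\le1/m$. Set $\zeta_k=\zeta_{k-1}-\psi_k-b'_k$. After $m$ rounds, output $u_{j+1}=\frac1m\sum_kx^k$. Only finitely many rounded histories occur, so all choices can be fixed in advance and are measurable.

Summing (20) over $k$ and using $\langle\zeta_m,a\rangle\le V_m(\zeta_m)$ gives

$$\sum_k\langle\psi_k+b'_k,a_k-a\rangle\le V_0(0)\qquad\text{for all }a\in B(0,1).\tag{21}$$

Replacing $b'_k$ by $b_k$ increases the sum by at most 2.

*Passing to the population.* Let $\bar b_k=(g(w_t(x^k)))_{t<T}$, the conditional mean of $b_k$. By (13), $\|\sum_k(\bar b_k-b_k)\|_{\max}\le m\tau$ except with probability $T\delta'$. Since $\langle b_k,a_k\rangle\in[-1,1]$, the Azuma–Hoeffding inequality gives $\sum_k\langle\bar b_k-b_k,a_k\rangle\le\sqrt{2m\ln(1/\delta')}$ except with probability $\delta'$. Combining these bounds with (19) and (21), for all $a\in B(0,1)$,

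$$\frac1m\sum_k\langle\psi_k+\bar b_k,a_k-a\rangle\le2\tau+\frac3m+\sqrt{\frac{2\ln(1/\delta')}m}\le\gamma.$$

Finally, $\psi_k+\bar b_k=A(x^k)+v^k$ for some $v^k\in\partial h_j(x^k)$. Multiplying by $2r_j$ gives (18) with $m$ in place of $M$, and (9) follows as in Appendix C. ∎
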